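\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BL}{\mathbb L}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qed}{\hfill$\Box$\vskip 5pt}

\begin{document}

\title{Kiefer's law is asymptotically least favourable for $Z$-process change point tests with arbitrary information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard score test for a change point is calibrated by Kiefer's law, the law of the maximal squared norm of a vector of independent Brownian bridges. This limit is lost when Fisher information accumulates at different speeds in different directions. The null distribution then depends on a whole matrix valued, possibly random, function of time. We prove that, whatever this function is, the tail of the null distribution at $x$ is at most $1+C(x+d)^{-1/50}$ times Kiefer's tail. Here $d$ is the number of parameters and $C$ is an absolute constant. Hence, over all models whose limiting score is conditionally Gaussian, the largest size of the standard test is at most an absolute multiple of its nominal level $\alpha$, and it is $\alpha(1+o(1))$ if $\alpha\to0$ or $d\to\infty$. A coordinatewise version of the test is valid at every level. Diffusion, Cox and linear regression models serve as examples.
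\end{abstract}

\section{Introduction}

This paper asks whether the usual critical values of the $Z$-process test survive in models that are not ergodic. We explain the problem and the answer, and then introduce three examples.

\subsection{The problem: Inhomogeneous information}

Consider first i.i.d.\ data with density $f(\cdot;\theta)$, $\theta\in\BR^d$. Let $\widehat\theta_n$ be the maximum likelihood estimator, let $\widehat I_n$ estimate the Fisher information, and put
\[
\BZ_n(u)=(n\widehat I_n)^{-1/2}\sum_{k\le un}\nabla_\theta\log f(X_k;\widehat\theta_n),\qquad u\in[0,1].
\]
Horv\'ath and Parzen (1994) reject the constancy of $\theta$ when $\sup_u\|\BZ_n(u)\|^2$ is large. The null limit is
\[
T_d^\circ=\sup_{u\in[0,1]}\|B^\circ(u)\|^2,
\]
where $B^\circ$ consists of $d$ independent Brownian bridges. Its law, which is continuous, was tabulated by Kiefer (1959).

In general the information collected up to time $u$ is not a scalar multiple of a fixed matrix. After standardization it is a {\em clock}: a continuous symmetric matrix valued function $V$ on $[0,1]$ with $V(0)=0$, $V(1)=I_d$ and non-negative definite increments. Let $G$ be the continuous centred Gaussian process with $E[G(s)G(t)^\top]=V(s\wedge t)$. The limits of the $Z$-process and of the statistic become
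\[
B_V(u)=G(u)-V(u)G(1),\qquad T_V=\sup_{u\in[0,1]}\|B_V(u)\|^2.
\]
For $d=1$ a time change removes $V$. For $d\ge2$ it does not, and the law of $T_V$ has an infinite-dimensional nuisance parameter.

This obstacle has been met in several fields. In Cox's model the Brownian bridge approximation of Therneau, Grambsch and Fleming (1990) needs special structure, and Lin, Wei and Ying (1993) replace it by simulation. Hansen (2000) showed that non-stationary regressors alter the null distributions of stability tests, and proposed a bootstrap; see also Georgiev {\em et al.} (2018). Hjort and Koning (2002, Section 5) leave the non-ergodic case as an open problem, noting that local standardization is impossible when the information in one observation is singular. Negri and Nishiyama (2012), our starting point, formulate the $Z$-process method for random, time dependent information and mixed rates, and they too simulate the critical values. One may instead change the statistic, by a martingale transformation (Khmaladze (1981)) or, for scalar clocks, by self-normalization (Heinrichs and Mies (2026)). None of these approaches says how far the standard test can exceed its level.

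\subsection{The answer: A comparison inequality}

We prove that for every dimension $d$, every clock $V$ and every $x>0$,
\begin{equation}\label{main}
P(T_V>x)\le\bigl(1+C(x+d)^{-1/50}\bigr)P(T_d^\circ>x),
\end{equation}
with an absolute constant $C$. No smoothness, rank or commutativity condition is imposed on $V$. Since $V(u)=uI_d$ is a clock, the leading factor $1$ cannot be improved.

For a fixed Gaussian process in a fixed dimension, exact tail asymptotics are available under local regularity conditions; see Piterbarg (2021) for norms, including Bessel bridges, and D\c{e}bicki, Hashorva and Wang (2020) for dependent components. These results are not uniform in the covariance or in $d$. Moreover, the covariances of $B_V$ and $B^\circ$ are not ordered, and the analogue of (\ref{main}) for the Cram\'er--von Mises statistic is false (Section \ref{stat}).

The proof has two parts. At high levels we use an energy inequality. It is a time dependent, non-symmetric form of the capacity bounds in the theory of Dirichlet forms (Fukushima, Oshima and Takeda (1994)). Its leading term is linear in $dV$, and after averaging over directions it is bounded by an exact differential, so that the clock drops out. At the remaining levels $d$ is large, and we couple all clocks with one chi-squared variable plus the maximum of a Brownian motion with parabolic drift. This type of correction is familiar from Daniels and Skyrme (1985).

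We conjecture that (\ref{main}) holds with $C=0$, but we have not proved this. We do not compute $C$, and the exponent $1/50$ is not optimized. Some bounds with explicit constants are given in Theorem \ref{thm2}.

\subsection{Notations and examples}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|z\|_A^2=z^\top Az$. The density of $\chi_d^2$ is $p_d$, and $g(y)=yp_d(y)$. The vector $\omega$ is uniform on the unit sphere of $\BR^d$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

\vskip 6pt
{\em Example A: Volatility of a diffusion.} The solution of $dX_t=S(X_t)dt+\sigma(X_t;\theta)dW_t$ is observed at the times $k/n$ in $[0,1]$, and $S$ is unknown.

{\em Example B: Cox's model.} The $k$-th individual has intensity $\alpha(t)e^{\theta^\top Z_t^k}Y_t^k$ on $[0,1]$, with covariate $Z^k$ and at-risk indicator $Y^k$.

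{\em Example C: Linear regression.} We observe $y_k=x_k^\top\theta+\varepsilon_k$ with arbitrary exogenous regressors $x_k\in\BR^d$.

\section{Comparison with Brownian bridges}

The main result is the following.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that (\ref{main}) holds for all $d\ge1$, all $d\times d$ clocks $V$ and all $x>0$.
\end{theorem}

The next theorem complements it. It is derived from classical Gaussian inequalities.

\begin{theorem}\label{thm2}
(i) If $O$ is a $d\times k$ matrix with orthonormal columns, then
\[
P\Bigl(\sup_u\|O^\top B_V(u)\|^2>x\Bigr)\le P(T_{O^\top VO}>x).
\]

(ii) $P(\max_{j\le d}\sup_u|B_V^{(j)}(u)|^2\le x)\ge P(T_1^\circ\le x)^d$, with equality for $V(u)=uI_d$.

(iii) For $0<b<1$ we have $P(T_V>x)\le2e^{-2b^2x}/P(|\omega_1|\ge b)$. For fixed $d\ge2$, as $x\to\infty$,
\begin{equation}\label{fixed}
\sup_VP(T_V>x)\le K_d\,x^{(d-1)/2}e^{-2x}\Bigl(1+\frac{d-1}{8x}+o(x^{-1})\Bigr),
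\end{equation}
where $K_d=2^{(d+1)/2}\sqrt\pi/\Gamma(d/2)$.
\end{theorem}

{\bf Remark.} By (i), Theorem \ref{thm1} also covers tests based on $k$ of the $d$ components, with $k$ in place of $d$. The leading term of (\ref{fixed}) is that of Kiefer's tail. As an indication of scale, for $d=2$ and the $5\%$ point $x=2.508$ the explicit terms of (\ref{fixed}) give $0.055$.

\vskip 6pt
For the proof of Theorem \ref{thm1} we rescale. Put
\[
Z_t=2B_V(t),\qquad U_t=2V(t)-I_d,\qquad M_V=4T_V,\qquad M^\circ=4T_d^\circ.
\]
The process $Z$ is independent of $G(1)$, and
\begin{equation}\label{cov}
E[Z_sZ_t^\top]=(I_d+U_s)(I_d-U_t),\qquad s\le t.
\end{equation}
In particular $Z_t$ has covariance $\Sigma_t=I_d-U_t^2$, and $P(M^\circ>x)\ge P(\chi_d^2>x)$. We use Anderson's (1955) inequality in the following form: adding an independent process to a centred Gaussian process makes the supremum of its norm stochastically larger.

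We prepare four lemmas. The first is the energy inequality.

\begin{lemma}\label{energy}
Let $U$ be a symmetric matrix polynomial on $[0,1]$ with eigenvalues in $(-1,1)$, such that $A=dU/dt$ is positive definite. Let $Z$ be a continuous centred Gaussian process satisfying (\ref{cov}), and put $w=U_t\Sigma_t^{-1}Z_t$. Let $\phi:[0,\infty)\to[0,1]$ be smooth and equal to $1$ on $[y,\infty)$, where $y>0$. Then
\[
P\Bigl(\sup_t\|Z_t\|^2\ge y\Bigr)\le2E[\phi(\|Z_0\|^2)]+4\int_0^1E\bigl[\phi'^2\|Z_t-w\|_A^2+|\mathcal R_t|\bigr]dt,
\]
where the derivatives of $\phi$ are evaluated at $\|Z_t\|^2$ and
\[
\mathcal R_t=2\phi''Z_t^\top Aw+\phi'\tr(AU_t\Sigma_t^{-1})-\phi'(U_tw)^\top Aw.
\]
\end{lemma}

{\it Proof.} By (\ref{cov}), $(I_d-U_t)^{-1}Z_t$ is a martingale with covariance $2(I_d-U_t)^{-1}-I_d$. Hence
\begin{equation}\label{sde}
dZ_t=-A(I_d-U_t)^{-1}Z_t\,dt+(2A)^{1/2}dW_t.
\end{equation}
Let $\gamma$ be the density of $N(0,\Sigma_t)$, and regard $w=U\Sigma^{-1}z$ as a function of $(t,z)$. Since $(I_d-U)^{-1}=\Sigma^{-1}+U\Sigma^{-1}$, the generator of $Z$ is $L-(Aw)^\top\nabla$, where $LF=\gamma^{-1}\mathrm{div}(\gamma A\nabla F)$. The forward equation therefore reads $\partial_t\gamma=\mathrm{div}(\gamma Aw)$. So for bounded Lipschitz functions $F$,
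\[
\frac d{dt}E[F(t,Z_t)]=E[\mathcal DF(t,Z_t)],\qquad\mathcal D=\partial_t-(Aw)^\top\nabla.
\]

Let $H(t,z)=P(\sup_{s\ge t}\|Z_s\|^2\ge y\mid Z_t=z)$. For $t<1$ this function equals $1$ when $\|z\|^2\ge y$. On the closed ball $\|z\|^2\le y$ it is a smooth solution of the uniformly parabolic equation $\mathcal DH=-LH$. Put $f(z)=\phi(\|z\|^2)$ and $F=H+H^2/2-2Hf$. Then
\[
\mathcal DF=(1+H-2f)\mathcal DH+4H\phi'z^\top Aw.
\]
The factor $1+H-2f$ vanishes on and outside the sphere. Green's formula thus gives, for $t<1$,
\[
\frac d{dt}E[F]=E\bigl[\|\nabla H\|_A^2-4\phi'Z^\top A\nabla H+4H\phi'Z^\top Aw\bigr].
\]
In the last term write $Z=\Sigma^{-1}Z-Uw$. Gaussian integration by parts yields
\[
E[H\phi'Z^\top Aw]=E[\phi'w^\top A\nabla H+H\mathcal R].
\]
Completing the square in $\nabla H$ and using $0\le H\le1$, we obtain
\[
\frac d{dt}E[F]\ge-4E\bigl[\phi'^2\|Z-w\|_A^2+|\mathcal R|\bigr].
\]
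At $t=0$ we have $E[F]\ge P(\sup_t\|Z_t\|^2\ge y)-2E[f(Z_0)]$. As $t\uparrow1$, $F$ converges boundedly to $-\frac12 1\{\|z\|^2\ge y\}\le0$. Integration in $t$ proves the lemma. \qed

In the next two lemmas we write
\[
\delta=1-d/x,\qquad\eta=x^{-1/50},\qquad\Pi=2\delta g(x)\sqrt{2\pi/(\delta x)}.
\]

\begin{lemma}\label{upper}
If $x\ge C$ and $\delta\ge x^{-3/10}$, then $P(M_V>x)\le(1+C\eta)\Pi$ for every clock $V$.
\end{lemma}

{\it Proof. Step 1: Regularization.} The Bernstein polynomials of $V$ are clocks. Mixing them with $tI_d$, we approximate $V$ uniformly by polynomial clocks $V_m$ with positive definite derivatives. The finite-dimensional laws converge, so $P(M_V>x)\le\liminf_mP(M_{V_m}>x)$. We may thus assume that $V$ is such a polynomial.

Let $\epsilon=x^{-2}$, and let $\xi,\xi'$ be standard normal vectors, independent of each other and of $Z$. The process
\[
\sqrt{1-\epsilon}\,Z_t+\sqrt\epsilon\,\xi+\sqrt{\epsilon(1-\epsilon)}\,U_t\xi'
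\]
satisfies (\ref{cov}) with $(1-\epsilon)U$ in place of $U$. For the rest of this proof, $Z$ and $U$ denote these new objects. By Anderson's inequality it is enough to bound $P(\sup_t\|Z_t\|^2\ge y)$ for $y=(1-\epsilon)x$.

{\it Step 2: Two integrals.} Put $k=\log(1/\eta)$, $y_0=y-2k/\delta$ and $\kappa=\delta y_0/2-1$. Then $\kappa=(1+O(\eta))\delta x/2$. For a function $F\ge0$ vanishing below $y_0$, define
\[
\langle F\rangle=g(x)\int F(v)e^{-\delta(v-x)/2}dv.
\]
The function $\log g$ is concave with slope $-\delta/2$ at $x$, so $g(v)\le g(x)e^{-\delta(v-x)/2}$ for all $v>0$. Let $R^2$ be a $\chi_d^2$ variable independent of $\omega$. For $0<a\le1$, using $a^{-1}\le e^{1/a-1}$, we get
\begin{equation}\label{radial}
E[R^2F(aR^2)]=\frac1a\int F(v)g(v/a)dv\le\langle F\rangle e^{-\kappa(1/a-1)}\le\langle F\rangle e^{-\kappa(1-a)}.
\end{equation}

By Rellich's theorem, $U_t$ has analytic eigenvalues $u_i(t)$ and an analytic orthonormal eigenbasis. In this basis the diagonal entries of $A$ are $\dot u_i>0$, and $Z_t$ has the law of $(\sqrt{1-u_i^2}\,R\omega_i)_{i\le d}$. Put
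\[
q_t=\sum_i\omega_i^2u_i(t),\qquad m_t=\sum_i\omega_i^2u_i(t)^2\ge q_t^2.
\]
In this representation $\|Z_t\|^2=(1-m_t)R^2$. The off-diagonal entries of $A$ do not contribute to the expectations below, by symmetry under sign changes of the $\omega_i$. Hence (\ref{radial}) gives
\begin{equation}\label{I}
\int_0^1E[F(\|Z_t\|^2)\|Z_t\|_A^2]dt\le\langle F\rangle E\int_0^1e^{-\kappa q_t^2}dq_t\le\langle F\rangle\sqrt{\pi/\kappa}.
\end{equation}
The right-hand side no longer depends on the clock.

Next let $F_0=1_{[y_0,\infty)}$ and
\[
J_t=\sum_i\frac{|u_i|\dot u_i}{1-u_i^2}E[R^2\omega_i^2F_0((1-m_t)R^2)].
\]
With $F_0$ evaluated at $\|Z_t\|^2$, each of
\[
E[F_0\|w\|_A^2],\qquad E[F_0\|Uw\|_A^2],\qquad|\tr(AU\Sigma^{-1})|E[F_0]
\]
is at most $J_t$. For the third, $F_0$ is non-decreasing in the square of the standard normal coordinate $R\omega_i$, so that $E[F_0]\le E[R^2\omega_i^2F_0]$.

Let $\ell_\pm=-\sum_i\omega_i^2\log(1-(u_i^\pm)^2)$, where $u_i^\pm$ are the positive and negative parts of $u_i$. The function $\ell_+$ increases and $\ell_-$ decreases. Since $|u_i|\le1-x^{-2}$, we have $0\le\ell_\pm\le\Lambda m_t$ with $\Lambda=3\log x$. So by (\ref{radial}),
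\begin{equation}\label{J}
\int_0^1J_tdt\le\frac{\langle F_0\rangle}2\sum_\pm E\int_0^1e^{-\kappa\ell_\pm/\Lambda}|d\ell_\pm|\le\langle F_0\rangle\frac\Lambda\kappa.
\end{equation}

{\it Step 3: The test function.} Take a smooth $\zeta$ with values in $[0,1]$, supported in $[-k,0]$, equal to $1$ on $[-k+\eta,-\eta]$, and with $|\zeta'|\le2/\eta$. Then $n_0=\int e^s\zeta(s)ds=1-O(\eta)$. Put
\[
\phi(v)=n_0^{-1}\int_{-\infty}^{\delta(v-y)/2}e^s\zeta(s)ds.
\]
Direct calculation gives $|\phi'|\le C\delta F_0$, $|\phi''|\le C\delta^2\eta^{-1}F_0$ and
\[
\langle4\phi'^2\rangle\le(1+C\eta)2\delta g(x),\qquad\langle F_0\rangle\le Cg(x)/(\delta\eta).
\]
Since $\Sigma_0=(2\epsilon-\epsilon^2)I_d$, (\ref{radial}) also gives $E[\phi(\|Z_0\|^2)]\le\langle F_0\rangle e^{-\kappa/2}\le C\eta\Pi$.

Now apply Lemma \ref{energy} and expand $\|Z-w\|_A^2$. By (\ref{I}), the term $4\phi'^2\|Z\|_A^2$ contributes at most $(1+C\eta)\Pi$. By (\ref{I}), (\ref{J}) and the Cauchy--Schwarz inequality, the other terms of the integral contribute at most
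\[
C\langle F_0\rangle\Bigl(\frac{\delta^2\Lambda^{1/2}}{\eta\kappa^{3/4}}+\frac{\delta\Lambda}\kappa\Bigr)
\le C\Pi\Bigl(\frac{\Lambda^{1/2}}{\eta^2(\delta x)^{1/4}}+\frac\Lambda{\eta(\delta^3x)^{1/2}}\Bigr).
\]
This is $O(\eta\Pi)$ because $\delta x\ge x^{7/10}$ and $\delta^3x\ge x^{1/10}$. \qed

\begin{lemma}\label{lower}
If $x\ge C$ and $\delta\ge x^{-3/10}$, then $P(M^\circ>x)\ge(1-C\eta)\Pi$.
\end{lemma}

{\it Proof.} Take $V(t)=tI_d$ and use the time $s=2t-1$. The process $X_s=\|Z_t\|^2$ has marginal law $(1-s^2)\chi_d^2$, and as in (\ref{sde}),
\[
dX_s=\Bigl(2d-\frac{2X_s}{1-s}\Bigr)ds+\sqrt{8X_s}\,dW_s.
\]
Put $s_0=\eta\delta/8$, $\mu=(1-\eta)\delta/2$ and $\psi(v)=1\wedge e^{\mu(v-x)}$. The generator applied to $\psi$ is zero for $v>x$. For $v<x$ it equals
\[
2\mu\psi(v)\Bigl\{d-v\Bigl(\frac1{1-s}-2\mu\Bigr)\Bigr\}.
\]
Let $|s|\le s_0$. This expression is non-positive for $v\ge(1-s_0)x$, because $(1-s_0)(1-s_0-2\mu)\ge1-\delta=d/x$. For smaller $v$ it is at most $xe^{-\mu s_0x}\le\eta$.

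Let $\ell$ be the semimartingale local time of $X$ at $x$ over $[-s_0,s_0]$. Apply the It\^o--Tanaka formula to $\psi(X)$, from the first time in this interval at which $X\ge x$ until $s_0$. Since $\psi''$ has an atom $-\mu$ at $x$, we get
\[
\tfrac\mu2E[\ell]\le(1+\eta)P(M^\circ\ge x).
\]
On the other hand, the occupation formula gives
\[
E[\ell]=8\int_{-s_0}^{s_0}g\Bigl(\frac x{1-s^2}\Bigr)ds\ge8g(x)\int_{-s_0}^{s_0}e^{-\delta xs^2/2-xs^4}ds.
\]
The interval $|s|\le(\delta x)^{-1/2}\log x$ lies in $[-s_0,s_0]$, and $xs^4\le\eta$ on it. The last integral is therefore at least $(1-C\eta)\sqrt{2\pi/(\delta x)}$. As $M^\circ$ has no atoms, the lemma follows. \qed

The last lemma treats levels near the centre of the distribution.

\begin{lemma}\label{middle}
If $d\ge C$, $x\ge d-\sqrt d\log d$ and $1-d/x<x^{-3/10}$, then for every clock $V$,
\[
P(M_V>x)\le(1+Cd^{-1/50})P(M^\circ>x).
\]
\end{lemma}

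{\it Proof.} Put $\lambda=(1-d/x)\vee d^{-1/2}$, so that $\lambda\le d^{-3/10}$ and $x\le d+2\lambda d$. Define
\[
\rho=(d^{1/50}/\lambda)^{1/2},\qquad r=\rho/\sqrt d,\qquad h=d^{-1/50}/\lambda,\qquad\sigma=\rho+\sqrt{\lambda rd}.
\]
These satisfy
\begin{equation}\label{scales}
r\le d^{-0.24},\qquad\lambda\rho\le1,\qquad\lambda^2rd\le d^{0.06},\qquad h/\sigma\ge d^{0.1}/2.
\end{equation}
Let $\Gamma=e^{-\lambda x/2}(1-\lambda)^{-d/2}$. We claim that
\begin{equation}\label{Gamma}
e^{-\lambda^2d}\le\Gamma\le C\sqrt d\,P(\chi_d^2>x).
\end{equation}
The first inequality follows from $x\le d+2\lambda d$. If $\lambda=1-d/x$, the second follows from $\Gamma=g(x)/g(d)$, $P(\chi_d^2>x)\ge2p_d(x)$ and $p_d(d)\ge c/\sqrt d$. Otherwise $\lambda=d^{-1/2}$, and then $\Gamma\le C\sqrt d$ and $P(\chi_d^2>x)\ge c$.

Call an event {\em negligible} if its probability is at most $C\Gamma/d$. By (\ref{Gamma}), such a probability is at most $Cd^{-1/2}P(M^\circ>x)$.

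{\it Step 1: Localization.} A clock is constant on intervals where its trace is constant. So we may change time and assume $\tr V(t)=td$. Let $\mathcal G$ be the grid of mesh $1/N$ in $[0,1]$, where $N=2d^6$. On each cell the increment of $V$ has operator norm at most $d^{-5}$. By L\'evy's maximal inequality for $G$, outside an event of probability $(2N+1)P(\chi_d^2>d^3)\le e^{-d}$ every $Z_t$ is within $4/d$ of its value at a grid point. Thus, off a negligible event, $M_V>x$ implies $\max_{\mathcal G}\|Z_t\|^2>x-h$.

If $\|U_t\|>\rho$ and the $u_i$ are the eigenvalues of $U_t$, Chernoff's bound gives
\[
P(\|Z_t\|^2>x-h)\le e^{\lambda h/2}\Gamma\prod_i(1+\lambda u_i^2)^{-1/2}\le2\Gamma\exp(-d^{1/50}/4).
\]
The union of these events over such grid points is negligible. It remains to consider $\mathcal J=\{t:\|U_t\|\le\rho\}$, which we may assume to be non-empty. Since
\begin{equation}\label{trace}
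\|U_t\|^2\ge(\tr U_t)^2/d=d(2t-1)^2,
\end{equation}
$\mathcal J$ is contained in $\mathcal I=[t_-,t_+]$, where $t_\pm=(1\pm r)/2$.

Let $a=\min\mathcal J$ and $b=\max\mathcal J$. The ordered eigenvalues of $U_t$ are non-decreasing in $t$, so $\|U_t\|^2\le2\rho^2$ on $[a,b]$. Replace $V$ on $[0,a]$ and on $[b,1]$ by linear interpolation. This preserves the trace and, by (\ref{cov}), the law of $Z$ on $[a,b]$. For $t\in[t_-,a]$ we now have $\|U_t-U_a\|\le2r\sqrt d/a\le6\rho$, and similarly on $[b,t_+]$. It is therefore enough to bound $P(\max_{\mathcal G\cap\mathcal I}\|Z_t\|^2>x-h)$ for clocks such that
\begin{equation}\label{central}
\tr V(t)=td\quad\mbox{and}\quad\|U_t\|\le7\rho,\qquad t\in\mathcal I.
\end{equation}
The clock $tI_d$ is one of them.

{\it Step 2: Coupling.} Assume (\ref{central}). Put $\Delta=V(t_+)-V(t_-)$, so that $\tr\Delta=rd$ and $\|\Delta\|\le7\rho$. Let
\[
\xi=G(1),\qquad Y_*=G(t_-)+G(t_+)-\xi,\qquad D_t=2G(t)-G(t_-)-G(t_+).
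\]
The vector $Y_*$ has covariance $I_d-\Delta$ and is independent of the increments of $G$ in $\mathcal I$. After enlarging the probability space, we can write $Y_*=(I_d-\Delta)^{1/2}Y$. Here $Y$ is standard normal, jointly Gaussian with $G$, and independent of those increments. For $t\in\mathcal I$, $D_t$ has covariance $\Delta$ and $Z_t+U_t\xi=Y_*+D_t$. Taking squared norms, we find
\begin{equation}\label{decomp}
\|Z_t\|^2=(1-r)\|Y\|^2+rd+2Y^\top D_t-\|U_t\|^2+Q_t,
\end{equation}
where
\begin{align*}
Q_t={}&Y^\top(rI_d-\Delta)Y+2(Y_*-Y)^\top D_t+(\|D_t\|^2-rd)\\
&-2Z_t^\top U_t\xi-(\|U_t\xi\|^2-\|U_t\|^2).
\end{align*}
Each of these five terms has mean zero and variance $O(\rho^2)$. This follows from (\ref{central}), from $E\|Y_*-Y\|^2\le\|\Delta\|^2$, and from the independence of $Z_t$ and $\xi$.

Let $\widetilde P$ have density proportional to $e^{\lambda\|Y\|^2/2}$. Up to a constant, $Q_t$ is a quadratic form in $Y$ and a standard normal vector independent of $Y$. Passing to $\widetilde P$ multiplies the covariance of $Y$ by $(1-\lambda)^{-1}$. So the variance of $Q_t$ remains $O(\rho^2)$, and its mean becomes
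\[
-\frac\lambda{1-\lambda}\bigl\{2\tr(K_t^\top U_tK)+\|U_tK\|^2\bigr\},\qquad K=E[\xi Y^\top],\quad K_t=E[Z_tY^\top].
\]
The matrices $K_t$ and $U_t$ have operator norm at most $1$. Also
\[
K=\tfrac12(U_{t_-}+U_{t_+})+E[\xi(Y-Y_*)^\top],
\]
so $\|K\|\le14\rho$ by Bessel's inequality. The mean is thus $O(\lambda\rho^2)=O(\rho)$. For Gaussian polynomials of degree two, the $L_p$ norm is at most $p-1$ times the $L_2$ norm when $p\ge2$. Hence $Q_t$ has $L_p(\widetilde P)$ norm $O(p\rho)$.

Given $Y$, the process $Y^\top(G(t)-G(t_-))$ on $\mathcal I$ is a Gaussian martingale with variance $\tau_t=Y^\top(V(t)-V(t_-))Y$. We may write it as $W(\tau_t)$, where $W$ is a Brownian motion independent of $Y$ under both $P$ and $\widetilde P$. Then $2Y^\top D_t=4W(\tau_t)-2W(\tau_{t_+})$.

Under $\widetilde P$, the variable $\tau_t-(t-t_-)d$ has mean $O(\lambda rd)$ and variance $O(\rho^2)$, and hence $L_p$ norm $O(\lambda rd+p\rho)$. Conditioning on $Y$ shows that $W(\tau_t)-W((t-t_-)d)$ has $L_p(\widetilde P)$ norm $O(p\sigma)$.

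Now define
\begin{align*}
S&=\max_{t\in\mathcal G\cap\mathcal I}\bigl\{4W((t-t_-)d)-2W(rd)-d(2t-1)^2\bigr\},\\
\Xi&=(1-r)\|Y\|^2+rd+S.
\end{align*}
The law of $\Xi$ does not depend on the clock. By (\ref{trace}), (\ref{decomp}) and the moment bounds, there is a variable $\mathcal E\ge0$ such that
\begin{equation}\label{couple}
\max_{\mathcal G\cap\mathcal I}\|Z_t\|^2\le\Xi+\mathcal E,\qquad\widetilde E[e^{c\mathcal E/\sigma}]\le2(N+1).
\end{equation}
For the clock $tI_d$ there is equality in (\ref{trace}), so in that case we also have $M^\circ\ge\Xi-\mathcal E$.

{\it Step 3: Removing the error.} Let $\mathcal B=\{\Xi+\mathcal E>x-h,\ \mathcal E>h\}$. By Markov's and H\"older's inequalities,
\[
P(\mathcal B)\le2\Gamma\Bigl\{\widetilde E[e^{2\lambda r(d-\|Y\|^2)}]\,\widetilde E[e^{2\lambda S}]\,\widetilde E[e^{2\lambda\mathcal E}]\,\widetilde P(\mathcal E>h)\Bigr\}^{1/4}.
\]
The first factor is at most $e^{4\lambda^2r^2d}$. The second is at most $Ce^{C\lambda^2rd}$, since $S\le6\sup_{[0,rd]}|W|$. The other two are bounded by (\ref{couple}), because $\lambda\sigma\le\sigma/h$ is small. With (\ref{scales}) we get
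\[
P(\mathcal B)\le C\Gamma N\exp(Cd^{0.06}-cd^{0.1}),
\]
so $\mathcal B$ is negligible. Applying this to the given clock and to $tI_d$, we obtain
\begin{equation}\label{two}
P(M_V>x)\le P(\Xi>x-2h)+\frac{C\Gamma}d,\qquad P(\Xi>x+h)\le P(M^\circ>x)+\frac{C\Gamma}d.
\end{equation}

It remains to compare the two tails of $\Xi$. Put $y_1=d+8\lambda d$. On $[y_1,y_1+1/\lambda]$ we have $(\log p_d)'\ge-C\lambda$, so the hazard rate of $\chi_d^2$ at $y_1$ is at most $C\lambda$. By log-concavity the same bound holds to the left of $y_1$. Consequently, on $\{S\ge-\lambda d\}$,
\[
P(\Xi>x-2h\mid S)\le e^{C\lambda h}P(\Xi>x+h\mid S).
\]
On $\{S<-\lambda d\}$ the left side is at most $CP(\chi_d^2>x)$. Indeed, for $x\ge d$ the event implies $\|Y\|^2>x$, and for $x<d$ we have $P(\chi_d^2>x)\ge c$. Finally, the term $t=1/2$ in the definition of $S$ is $N(0,4rd)$, so $P(S<-\lambda d)\le4r$. Hence
\[
P(\Xi>x-2h)\le e^{C\lambda h}P(\Xi>x+h)+CrP(M^\circ>x).
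\]
Since $\lambda h=d^{-1/50}$, the lemma follows from (\ref{two}). \qed

\vskip 6pt
{\it Proof of Theorem \ref{thm1}.} It is equivalent to prove (\ref{main}) for $M_V$ and $M^\circ$. If $x+d$ is below an absolute constant, then $P(M^\circ>x)\ge c$ and there is nothing to prove. If $x<d-\sqrt d\log d$, Chernoff's bound gives $P(M^\circ>x)\ge1-e^{-(\log d)^2/4}$, which suffices. If $1-d/x\ge x^{-3/10}$, then $x>d$, and we combine Lemmas \ref{upper} and \ref{lower}. In the remaining case $d$ is large and $x\le2d$, and Lemma \ref{middle} applies. \qed

\vskip 6pt
{\it Proof of Theorem \ref{thm2}.} (i) Adding the independent process $O^\top V(u)(I_d-OO^\top)G(1)$ to $O^\top B_V(u)$ gives a version of $B_{O^\top VO}$. Apply Anderson's inequality.

(ii) Symmetric convex sets are non-negatively correlated under a centred Gaussian law (Royen (2014)). So the probability is at least the product of the $d$ marginal probabilities. Each of these is at least $P(T_1^\circ\le x)$ by (i).

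(iii) Let $\bar F(s)=P(T_V>s^2)$, and take $\omega$ independent of $B_V$. Evaluate $\omega^\top B_V$ at a time where $\|B_V\|$ is maximal. By (i) and the bound $P(T_1^\circ>a^2)\le2e^{-2a^2}$,
\begin{equation}\label{proj}
E[\bar F(a/|\omega_1|)]\le P\Bigl(\sup_u|\omega^\top B_V(u)|>a\Bigr)\le2e^{-2a^2},\qquad a>0.
\end{equation}
The choice $a=b\sqrt x$ gives the first claim.

From now on constants may depend on $d$, but not on $V$. The first claim with $b^2=1-s^{-2}$ gives $\bar F(s)=O(s^{d-1}e^{-2s^2})$. Since some $V(u)$ has the eigenvalue $1/2$, we also have $\bar F(s)\ge\bar\Phi(2s)$, where $\bar\Phi$ is the standard normal tail. Thus $z(s)=\bar\Phi^{-1}(\bar F(s))=2s+o(1)$. By Ehrhard's (1983) inequality, this transform of the tail of a Gaussian seminorm is concave. Its right derivative $\beta$ at $s_1=\sqrt x$ therefore satisfies
\[
0\le\beta\le z(s_1)-z(s_1-1)=2+o(1),\qquad\bar F(s)\ge\bar\Phi(z(s_1)+\beta(s-s_1)).
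\]

The vector $(\omega_2,\dots,\omega_d)/\omega_1$ has density $\pi^{-d/2}\Gamma(d/2)(1+\|v\|^2)^{-d/2}$. Hence (\ref{proj}) can be rewritten as
\[
E[\bar F(\varsigma)\varsigma^{-d}e^{2\varsigma^2}]\le K_d/a,\qquad\varsigma=(a^2+\chi_{d-1}^2/4)^{1/2}.
\]
Choose $a$ so that $E[\varsigma]=s_1$. Then $s_1/a=1+(d-1)/(8x)+O(x^{-2})$, and $\varsigma$ has variance $O(1/x)$. Since $(\log\bar\Phi)''\ge-1$, the function
\[
s\mapsto\log\bar\Phi(z(s_1)+\beta(s-s_1))-d\log s+2s^2
\]
has second derivative at least $4-\beta^2\ge-o(1)$. Jensen's inequality gives $\bar F(s_1)s_1^{-d}e^{2x}\le e^{o(1/x)}K_d/a$, which is (\ref{fixed}). \qed

\section{$Z$-process method with standard critical values}\label{stat}

We use the setting of Negri and Nishiyama (2012). Let $\Theta\subset\BR^d$ be open and convex. Let $\BL_n(u,\theta)$ be a contrast based on the data up to time $u\in[0,1]$, twice continuously differentiable in $\theta$, with gradient $\dot\BL_n$ and Hessian $\ddot\BL_n$. The rate matrix $R_n$ is diagonal, and its positive entries may have different orders. Under the hypothesis of a constant true value $\theta_0$ we assume the following.

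\vskip 5pt
[N1] There are matrix valued processes $V_n$ such that, for every $\epsilon_n\downarrow0$,
\[
\sup_u\sup_{\|\theta-\theta_0\|\le\epsilon_n}\|R_n^{-1}\ddot\BL_n(u,\theta)R_n^{-1}+V_n(u)\|\to^p0.
\]

[N2] $(R_n^{-1}\dot\BL_n(\cdot,\theta_0),V_n)\to^d(\mathsf G,\mathsf V)$ in $D[0,1]$. Almost surely, $\mathsf V(1)$ is positive definite and $V=\mathsf V(1)^{-1/2}\mathsf V\,\mathsf V(1)^{-1/2}$ is a clock. Given $\mathsf V$, the process $\mathsf G$ is continuous and centred Gaussian with covariance $\mathsf V(s\wedge t)$.

\vskip 5pt
{\bf Remark.} Negri and Nishiyama write the limiting score as $(u^{-1}\mathsf V(u))^{1/2}B(u)$ with a Brownian motion $B$. For $B$ independent of $\mathsf V$, this has the law of $\mathsf G(u)$ at each fixed $u$. As a process it differs from $\mathsf G$ unless $\mathsf V$ is linear in $u$. It is [N2] that the martingale central limit theorem provides.

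\begin{theorem}\label{thm3}
Assume [N1] and [N2]. Suppose that $\widehat\theta_n\to^p\theta_0$, that $R_n^{-1}\dot\BL_n(1,\widehat\theta_n)\to^p0$, and that $\widehat V_n$ is positive definite with $\widehat V_n-V_n(1)\to^p0$. Put $\BZ_n(u)=\widehat V_n^{-1/2}R_n^{-1}\dot\BL_n(u,\widehat\theta_n)$, and let $0<\alpha<1$.

(i) If $P(T_d^\circ>c_\alpha)=\alpha$, then
\begin{equation}\label{size}
\limsup_{n\to\infty}P\Bigl(\sup_u\|\BZ_n(u)\|^2>c_\alpha\Bigr)\le\alpha\Bigl\{1+C\bigl(d+\log(1/\alpha)\bigr)^{-1/50}\Bigr\}.
\end{equation}

(ii) If $P(T_1^\circ\le c_\alpha')^d=1-\alpha$, then
\[
\limsup_{n\to\infty}P\Bigl(\max_{j\le d}\sup_u|\BZ_n^{(j)}(u)|^2>c_\alpha'\Bigr)\le\alpha.
\]
Both probabilities converge to $\alpha$ when $\mathsf V(u)=u\mathsf V(1)$.
\end{theorem}

{\it Proof.} By Taylor's formula with integral remainder and [N1], uniformly in $u$,
\[
R_n^{-1}\dot\BL_n(u,\widehat\theta_n)=R_n^{-1}\dot\BL_n(u,\theta_0)-(V_n(u)+o_P(1))R_n(\widehat\theta_n-\theta_0).
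\]
At $u=1$ this gives $R_n(\widehat\theta_n-\theta_0)=V_n(1)^{-1}R_n^{-1}\dot\BL_n(1,\theta_0)+o_P(1)$. Hence $\BZ_n$ converges weakly to a process which, given $\mathsf V$, has the law of $B_V$. Apply Theorems \ref{thm1} and \ref{thm2} (ii) conditionally on $\mathsf V$, at levels increasing to the critical value, and use the portmanteau theorem. For (i), note that $P(T_d^\circ>x)\ge e^{-2x}$, so that $c_\alpha\ge\frac12\log(1/\alpha)$. If $\mathsf V$ is linear, the limit process is $B^\circ$. \qed

{\bf Remark (the supremum matters).} Let $d=2$ and $V(u)=\mathrm{diag}(v(u),2u-v(u))$, where $v$ has slope $2$ outside $[\frac14,\frac34]$ and equals $\frac12$ on that interval. Then $\int_0^1\|B_V\|^2du\ge\frac12B_V^{(1)}(\frac12)^2$, which has the law of $\chi_1^2/8$ and tail $e^{-(4+o(1))x}$. The tail of $\int_0^1\|B^\circ\|^2du$ is $e^{-(\pi^2/2+o(1))x}$. So for the Cram\'er--von Mises statistic the ratio of tails is unbounded, even though $\tr V$ is linear.

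\vskip 5pt
{\bf Remark (conditional normality matters).} It is not enough that $G$ be a martingale with bracket $V$ and that $V(1)=I_d$. Let $V(u)=uI_d$ up to time $\frac13$, and put $\nu=G(\frac13)/\|G(\frac13)\|$. Continue $V$ linearly to $V(\frac23)=\frac23I_d-\frac13\nu\nu^\top$, and then linearly to $I_d$. Given $G(\frac13)$, the vector $G(\frac23)-V(\frac23)G(1)$ is normal with mean $\frac23G(\frac13)$ and covariance $\frac5{27}I_d-\frac19\nu\nu^\top$. As $d\to\infty$, its squared norm divided by $d$ tends to $\frac4{27}+\frac5{27}=\frac13$. But $T_d^\circ/d\to^p\frac14$ by the uniform law of large numbers. Thus, under such feedback from the score to the information, the size of the test tends to $1$.

\section{Examples}

\subsection{Example A: Volatility of a diffusion}

Take the Gaussian quasi-likelihood and $R_n=\sqrt nI_d$. Under smoothness and identifiability conditions such as those of Genon-Catalot and Jacod (1993), the stable martingale central limit theorem (Jacod and Shiryaev (2003), Section IX.7) gives [N1] and [N2] with
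\[
\mathsf V(u)=2\int_0^u\frac{\dot\sigma(X_t;\theta_0)\dot\sigma(X_t;\theta_0)^\top}{\sigma(X_t;\theta_0)^2}dt,
\]
provided that $\mathsf V(1)$ is almost surely positive definite. This information is random, and its derivative has rank at most one. For $d\ge2$ it cannot be standardized locally, which is the difficulty described by Hjort and Koning (2002). Theorem \ref{thm3} applies, and only $\mathsf V(1)$ has to be estimated.

\subsection{Example B: Cox's model}

Take the log partial likelihood and $R_n=\sqrt nI_d$. Under the conditions of Andersen and Gill (1982), and in their notation, [N1] and [N2] hold with
\[
\mathsf V(u)=\int_0^u\Bigl(s^{(2)}-\frac{s^{(1)}s^{(1)\top}}{s^{(0)}}\Bigr)(\theta_0,t)\,\alpha(t)dt.
\]
Theorem \ref{thm3} then bounds the size of the global score process tests of proportional hazards. The correlations of the covariates within the risk set may change arbitrarily over time.

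\subsection{Example C: Linear regression}

Let the $\varepsilon_k$ be independent $N(0,1)$ variables, independent of the regressors. Put $S_k=\sum_{j\le k}x_jx_j^\top$, assume that $S_n$ is invertible, and let $\widehat\varepsilon_j$ be the least squares residuals. Given the regressors, the sequence
\[
S_n^{-1/2}\sum_{j\le k}x_j\widehat\varepsilon_j,\qquad k=0,\dots,n,
\]
has exactly the law of $(B_V(k/n))_k$, where $V$ linearly interpolates the matrices $S_n^{-1/2}S_kS_n^{-1/2}$. So the bound in (\ref{size}) holds for every sample size and every design, with no relation between $d$ and $n$ other than $d\le n$.

\begin{thebibliography}{99}
\bibitem{AG} Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\em Ann. Statist.} {\bf 10}, 1100--1120.
\bibitem{An} Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
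\bibitem{DS} Daniels, H.E. and Skyrme, T.H.R. (1985). The maximum of a random walk whose mean path has a maximum. {\em Adv. Appl. Probab.} {\bf 17}, 85--99.
\bibitem{DHW} D\c{e}bicki, K., Hashorva, E. and Wang, L. (2020). Extremes of vector-valued Gaussian processes. {\em Stochastic Process. Appl.} {\bf 130}; arXiv:1911.06350.
\bibitem{Eh} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\em Math. Scand.} {\bf 53}, 281--301.
\bibitem{FOT} Fukushima, M., Oshima, Y. and Takeda, M. (1994). {\em Dirichlet Forms and Symmetric Markov Processes.} De Gruyter.
\bibitem{GJ} Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 29}, 119--151.
\bibitem{GHLT} Georgiev, I., Harvey, D.I., Leybourne, S.J. and Taylor, A.M.R. (2018). Testing for parameter instability in predictive regression models. {\em J. Econometrics} {\bf 204}, 101--118.
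\bibitem{Ha} Hansen, B.E. (2000). Testing for structural change in conditional models. {\em J. Econometrics} {\bf 97}, 93--115.
\bibitem{HM} Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\bibitem{HK} Hjort, N.L. and Koning, A.J. (2002). Tests for constancy of model parameters over time. {\em J. Nonparametr. Stat.} {\bf 14}, 113--132; arXiv:2605.16335.
\bibitem{HP} Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. In {\em Change-point Problems}, IMS Lecture Notes {\bf 23}, 157--169.
\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). {\em Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{Kh} Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. {\em Theory Probab. Appl.} {\bf 26}, 240--257.
\bibitem{Ki} Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests. {\em Ann. Math. Statist.} {\bf 30}, 420--447.
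\bibitem{LWY} Lin, D.Y., Wei, L.J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. {\em Biometrika} {\bf 80}, 557--572.
\bibitem{NN} Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv preprint.
\bibitem{Pi} Piterbarg, V.I. (2021). High excursion probabilities for Gaussian fields on smooth manifolds. arXiv:2108.07473.
\bibitem{Ro} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J. Theor. Stat.} {\bf 48}, 139--145.
\bibitem{TGF} Therneau, T.M., Grambsch, P.M. and Fleming, T.R. (1990). Martingale-based residuals for survival models. {\em Biometrika} {\bf 77}, 147--160.
\end{thebibliography}

\end{document}
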